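# The plug-in bandwidth from the empirical characteristic function: a necessary and sufficient condition for strong consistency, and exact almost sure errors

Claude

*Autonomous unpublished manuscript*

## Summary

The optimal bandwidth of the kernel estimator of a distribution function depends on $H=\int (F'')^2$. Atuncar, Bessegato & Duczmal (2003) estimate $H$ by cutting the empirical characteristic function at its first passage below the noise level. They state strong consistency under polynomial bounds on the characteristic function $\varphi$, with decay exponent larger than 6 for $|\varphi|^2$, and further conditions on the density. We show, for an arbitrary distribution, that their estimator is strongly consistent if and only if $\varphi$ has no zeros or vanishes identically beyond its first zero.

Suppose next that $\varphi$ has no zeros, $|\varphi(\lambda)|^2\sim A\lambda^{-K}$ and a logarithmic moment is finite. We find the exact almost sure error for $3<K\le6$, and a law of the iterated logarithm for $K>6$. Finally, a penalized version of the estimator is strongly consistent for every distribution, and obeys the same law whenever the density has Sobolev smoothness $9/4$. The results extend to integrated squared density derivatives of every order $r\ge1$.

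## 1. Introduction

Let $X_1,X_2,\dots$ be independent copies of a real random variable $X$ with distribution function $F$ and characteristic function $\varphi$. The kernel estimator of $F$ is

$$\hat F_n(x)=\frac1n\sum_{j=1}^nW\Big(\frac{x-X_j}{h}\Big),$$

where $W$ is a symmetric distribution function. Its asymptotically optimal bandwidth involves $F$ only through $H=\int(F'')^2$ (Jones, 1990). Data-based bandwidths are studied by Bowman, Hall & Prvan (1998) and Tenreiro (2006), and the optimal one by Chacón, Monfort & Tenreiro (2014).

Chiu (1991) proposed to estimate such functionals from the empirical characteristic function, cut at the first frequency $\Lambda$ where its squared modulus falls to $c/n$. For density estimation he obtained strongly consistent bandwidths, asymptotically normal when the density is smooth enough. Atuncar, Bessegato & Duczmal (2003) carried the method over to distribution functions. Their Proposition 3.3 states that the estimator $\hat H$ converges almost surely under four assumptions:

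- $\varphi$ has no zeros;
- $|\varphi|^2$ lies between multiples of $\lambda^{-K_2}$ and $\lambda^{-K_1}$ for large $\lambda$, with $K_1>6$;
- the density has a bounded derivative;
- $P(|X|>x)=O(1/x)$.

Neither of the two distributions in their simulations, normal and gamma$(2,1)$, satisfies all of these.

Later work changed the cut-off rule. Chiu (1992) and Wu (1995) use forms of cross-validation. Duval & Kappus (2019), who estimate densities, raise the threshold by a logarithmic factor and obtain risk bounds with a logarithmic loss. The optimal rates for functionals like $H$ go back to Bickel & Ritov (1988). Adaptive estimators of quadratic functionals are given by Efromovich & Low (1996), Laurent & Massart (2000), Laurent (2005) and Giné & Nickl (2008), with bounds in mean or in probability. We have not found in this literature either the exact set of distributions for which the first passage estimator is consistent, or its exact error. This paper supplies the first without restriction, and the second when $|\varphi|^2$ decays like a power, under the conditions given in the Summary.

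Section 2 defines the estimators and Section 3 states the results. Section 4 compares one of them with published simulations. All proofs are in the Appendix.

## 2. Bandwidth Selection

Fix an integer $r\ge1$ and put $q=2r+1$. The case $r=1$, $q=3$ is that of Atuncar et al. (2003), and $r=2$ is that of Chiu (1991). Let $\hat\varphi(\lambda)=n^{-1}\sum_{j\le n}e^{i\lambda X_j}$, and define

$$H(T)=\frac1\pi\int_0^T\lambda^{2r}|\varphi(\lambda)|^2d\lambda,\qquad \hat H(T)=\frac1\pi\int_0^T\lambda^{2r}\Big\{|\hat\varphi(\lambda)|^2-\frac1n\Big\}d\lambda .$$

The target is $H=H(\infty)\in(0,\infty]$. If $H<\infty$, then $\varphi$ is integrable by the Cauchy–Schwarz inequality. In that case $F$ has a bounded density $f$, and $H=\int(f^{(r)})^2$.

For a constant $c>1$, the first passage estimator is

$$\hat H=\hat H(\Lambda),\qquad \Lambda=\inf\{\lambda\ge0:|\hat\varphi(\lambda)|^2\le c/n\}, \tag{1}$$

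with $\inf\emptyset=\infty$. For $r=1$ and $H<\infty$, the optimal bandwidth is

$$h_{opt}=\Big\{\frac{\int W(1-W)}{(\int z^2dW(z))^2\,H}\Big\}^{1/3}n^{-1/3},$$

and $\hat h_{opt}$ is obtained on replacing $H$ by $\hat H$.

We also consider a second estimator. Write $\ell_n=\log\log n$, and let $\mathcal D_n$ be the set of powers of 2 in $[\ell_n,\sqrt n]$. For $n\ge16$ put

$$\tilde H=\max_{T\in\mathcal D_n}\{\hat H(T)-\mathrm{pen}(T)\},\qquad \mathrm{pen}(T)=\frac{\ell_nT^{q-1/2}}n. \tag{2}$$

Estimating a quadratic functional by a penalized maximum is the idea of Laurent & Massart (2000) and Laurent (2005). The penalty in (2) is calibrated for almost sure convergence.

## 3. Strong Consistency of $\hat H$

Let $\lambda_0=\inf\{\lambda>0:\varphi(\lambda)=0\}\in(0,\infty]$. The main result makes no assumption on $F$, and convergence in it is understood in $[0,\infty]$.

**Proposition 3.1 (Strong consistency of $\hat H$).** *For every distribution $F$, almost surely,*

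$$\liminf_{n\to\infty}\hat H=H(\lambda_0),\qquad \limsup_{n\to\infty}\hat H\le H .$$

*Moreover, the following are equivalent:*

*(a) $\hat H\to H$ almost surely;*

*(b) $\hat H\to H$ in probability;*

*(c) either $\varphi$ has no zeros, or $\varphi(\lambda)=0$ for all $\lambda\ge\lambda_0$.*

Since $\hat h_{opt}/h_{opt}=(H/\hat H)^{1/3}$, we obtain at once:

**Corollary 3.2 (Strong consistency of $\hat h_{opt}$).** *Let $r=1$ and $H<\infty$. Then $\limsup\hat h_{opt}/h_{opt}=\{H/H(\lambda_0)\}^{1/3}$ almost surely. The ratio tends to 1 almost surely if and only if (c) holds.*

Of the four assumptions listed in the Introduction, only a weak form of the first remains. Condition (c) holds for every infinitely divisible law, including the normal and gamma laws. It fails for the equal mixture of $N(-\mu,1)$ and $N(\mu,1)$, for every $\mu\ne0$. When (c) fails we do not determine $\limsup\hat H$.

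For rates of convergence we use two conditions.

**Condition I.** *$\varphi$ has no zeros, and $M_2\lambda^{-K_2}\le|\varphi(\lambda)|^2\le M_1\lambda^{-K_1}$ for large $\lambda$, where $M_1,M_2>0$ and $q<K_1\le K_2$.*

**Condition II.** *$E\log(1+|X|)<\infty$.*

Write $F\in\mathcal W^s$ if $\int|\lambda|^{2s}|\varphi(\lambda)|^2d\lambda<\infty$. For $F\in\mathcal W^{2r}$ put

$$\psi=2\{(-1)^rf^{(2r)}-H\},\qquad \bar\psi_n=\frac1n\sum_{j=1}^n\psi(X_j),\qquad \sigma^2=E\psi(X)^2 .$$

Here $E\psi(X)=0$, and $\sigma^2<\infty$ is the efficient variance of Bickel & Ritov (1988). For an estimator $H_n$ of $H$, consider the statements

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{2\ell_n}}\,(H_n-H)=\sigma\quad\text{almost surely}, \tag{3}$$

$$\sqrt n\,(H_n-H)\to N(0,\sigma^2)\quad\text{in distribution}. \tag{4}$$

**Proposition 3.3 (Almost sure rates).** *Assume Conditions I and II. Put $\alpha=(K_1-q)/K_2$ and $b_n=(\log n/n)^\alpha$.*

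*(a) If $\alpha>1/2$, then $\hat H-H=\bar\psi_n+o(n^{-1/2})$ almost surely, so $\hat H$ satisfies (3) and (4).*

*(b) If $\alpha\le1/2$, then $\hat H-H=O(b_n)$ almost surely. For each such pair $(K_1,K_2)$ there is a distribution satisfying both conditions for which $\liminf(H-\hat H)/b_n>0$ almost surely.*

The normal limit in (a) is of the kind obtained by Chiu (1991). The additions here are the almost sure expansion under a logarithmic moment, and the sharpness of the boundary $\alpha=1/2$.

**Proposition 3.4 (Exact cut-off and exact error).** *Assume Condition II, that $\varphi$ has no zeros, and that $|\varphi(\lambda)|^2\sim A\lambda^{-K}$ with $A>0$ and $K>q$. Then, for every $c>1$, almost surely,*

$$\Lambda\sim\Big(\frac{AKn}{\log n}\Big)^{1/K}.$$

*If $K>2q$, then $\hat H$ satisfies (3) and (4). If $K\le2q$, then almost surely*

$$\hat H-H\sim-\frac{A}{\pi(K-q)}\Big(\frac{\log n}{AKn}\Big)^{1-q/K}. \tag{5}$$

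For $r=1$ the exponent 6 of Atuncar et al. (2003) is thus the threshold for the root-$n$ rate, rather than for consistency. The cut-off does not occur where $n|\varphi|^2$ is close to $c$. It occurs earlier, where $n|\varphi|^2\approx K^{-1}\log n$, because at one of the many available frequencies the noise cancels the signal.

The estimator (2) needs neither (c) nor Conditions I and II.

**Proposition 3.5 (Universal strong consistency of $\tilde H$).**

*(a) For every distribution $F$, $\tilde H\to H$ almost surely.*

*(b) If $F\in\mathcal W^s$ with $r\le s<2r+1/4$, then $\tilde H-H=o\{(\ell_n/n)^{4(s-r)/(4s+1)}\}$ almost surely.*

*(c) If $F\in\mathcal W^{2r+1/4}$, then $\tilde H$ satisfies (3). If $F\in\mathcal W^s$ for some $s>2r+1/4$, it also satisfies (4).*

The value $2r+1/4$ is the critical smoothness of Bickel & Ritov (1988), and (3) holds at that value itself. In (b), the factor $\sqrt{\log n}$ in the adaptive rates of Laurent (2005) and Giné & Nickl (2008), stated there for $r=0$, is replaced by $\log\log n$. Our statement concerns a fixed $F$. It is not uniform over Sobolev balls, so it does not conflict with the lower bound of Efromovich & Low (1996).

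For $r=1$, the rates above pass to the bandwidth through $\hat h_{opt}/h_{opt}=(H/\hat H)^{1/3}$ and its analogue for $\tilde H$.

## 4. Computational Results

For the gamma$(2,1)$ law and $r=1$ we have $|\varphi(\lambda)|^2=(1+\lambda^2)^{-2}$ and $H=1/4$. Atuncar et al. (2003) observed a persistent downward bias in this case. Proposition 3.1 shows that $\hat H$ is nevertheless strongly consistent, and (5) gives

$$\hat H-\tfrac14\sim-\frac1\pi\Big(\frac{\log n}{4n}\Big)^{1/4}\quad\text{almost surely}.$$

Table 1 sets this leading term beside the means in their Table 2. We ran no new simulations, and the theory does not guarantee such close agreement at small $n$.

**Table 1: Gamma distribution**

| $n$ | 25 | 50 | 100 | 200 | 500 |
|---|---|---|---|---|---|
| Reported mean of $\hat H$ | 0.120 | 0.128 | 0.143 | 0.157 | 0.173 |
| $1/4-\pi^{-1}\{\log n/(4n)\}^{1/4}$ | 0.115 | 0.131 | 0.146 | 0.159 | 0.175 |

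## Appendix

Constants $C$ may depend on $F$ and on fixed parameters, but not on $n$ or $T$. "Eventually" means almost surely for all large $n$. When $H<\infty$, put $B(T)=H-H(T)$ and

$$L_n(T)=\frac2\pi\,\mathrm{Re}\int_0^T\lambda^{2r}\,\overline{\varphi}\,(\hat\varphi-\varphi)\,d\lambda,\qquad Q_n(T)=\frac1\pi\int_0^T\lambda^{2r}|\hat\varphi-\varphi|^2d\lambda,$$

and let $\Delta_n(T)=Q_n(T)-T^q/(\pi qn)$. Expanding $|\hat\varphi|^2$ gives

$$\hat H(T)-H=L_n(T)+\Delta_n(T)-B(T). \tag{6}$$

We use Talagrand's inequality in the form of Klein & Rio (2005, Theorems 1.1 and 1.2). Let $\xi_j$ be i.i.d. centred elements of a separable real Banach space, with $\|\xi_j\|\le b$. Let $w$ bound the variance of $u(\xi_1)$ for all $u$ in a set of linear functionals that determines the norm. Then $Z=\|\xi_1+\dots+\xi_n\|$ satisfies

$$P(|Z-EZ|\ge t)\le2\exp\Big(-\frac{t^2}{2nw+4bEZ+3bt}\Big). \tag{7}$$

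Dudley's entropy bound, Ottaviani's inequality, and the law of the iterated logarithm for square integrable Hilbert space valued variables are in Ledoux & Talagrand (1991).

### Occurrence of a passage

The first lemma is the main tool. It shows that a passage occurs with overwhelming probability, even when it is very unlikely at each single frequency.

**Lemma A.1.** *Let $\eta>0$. For each large $n$, let $\lambda_1,\dots,\lambda_N$ be nonrandom positive numbers, with $1\le N\le n$, such that*

*(i) $|\varphi(\lambda_i+\lambda_j)|\le n^{-\eta}$ for all $i,j$, and $|\varphi(\lambda_i-\lambda_j)|\le n^{-\eta}$ for $i\ne j$;*

*(ii) $\exp(n|\varphi(\lambda_j)|^2)\le Nn^{-\eta}$ for all $j$.*

*Then $P(\min_jn|\hat\varphi(\lambda_j)|^2>c)=O(n^{-a})$ for every $a>0$. In particular, $\Lambda\le\max_j\lambda_j$ eventually.*

*Proof.* We may take $\eta\le1/2$. Regard $S_j=\sqrt n\,\hat\varphi(\lambda_j)$ as a vector of $\mathbb R^2$, with mean $\mu_j$. By (ii), $|\mu_j|^2\le\log n$. By (i) and the product formulas for sine and cosine, the covariance matrix of $S_i$ and $S_j$ is $\frac12\delta_{ij}I_2+O(n^{-\eta})$.

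Fix an integer $m$ and put $R=n^{\eta/4}$. Below, $I$ and $J$ are disjoint sets of indices with $|I|+|J|\le2m$, and all estimates are uniform in these sets. The dot product on $\mathbb C^2$ is bilinear.

*Step 1: approximate independence.* Let $\zeta_j\in\mathbb C^2$ with $|\zeta_j|\le R$. Expand the logarithm of the Laplace transform of one observation to second order. This gives

$$E\exp\Big(\sum_{j\in J}\zeta_j\cdot S_j\Big)=\exp\Big\{\sum_{j\in J}\big(\zeta_j\cdot\mu_j+\tfrac14\zeta_j\cdot\zeta_j\big)+O(R^2n^{-\eta}+R^3n^{-1/2})\Big\}, \tag{8}$$

and the error term is $o(1)$. Thus $V_j(\zeta)=e^{\zeta\cdot S_j}/Ee^{\zeta\cdot S_j}$ is well defined for $|\zeta|\le R$, and $|E\prod_JV_j(\zeta_j)|\le2$ for large $n$.

It follows that $E\prod_I\{V_i(\zeta_i)-1\}\prod_JV_j(\zeta_j)$ is a holomorphic function of the $\zeta$'s, bounded by $2^{2m+1}$. It vanishes whenever $\zeta_i=0$ for some $i\in I$. Schwarz's lemma, applied successively along the complex line through each $\zeta_i$, gives

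$$\Big|E\prod_{i\in I}\{V_i(\zeta_i)-1\}\prod_{j\in J}V_j(\zeta_j)\Big|\le2^{2m+1}\prod_{i\in I}\frac{|\zeta_i|}R. \tag{9}$$

*Step 2: exponential tilting.* For $\xi\in\mathbb R^2$ put

$$U_j(\xi)=\exp\{|\mu_j|^2+(\sqrt{-1}\,\xi-2\mu_j)\cdot S_j\}.$$

For $|\xi|\le\sqrt R$, (8) gives $EU_j(\xi)=\exp\{-|\xi|^2/4+o(1)\}$. Also $U_j(\xi)=V_j(\zeta)\,EU_j(\xi)$, where $\zeta=\sqrt{-1}\,\xi-2\mu_j$ satisfies $|\zeta|\le2\sqrt R$. So (9) yields

$$\Big|E\prod_{i\in I}\{U_i(\xi_i)-EU_i(\xi_i)\}\prod_{j\in J}U_j(\xi_j)\Big|\le Cn^{-\eta|I|/8} \tag{10}$$

when all the $\xi$'s have norm at most $\sqrt R$. For arbitrary $\xi$'s the left side is at most $C$, by (8) and the identity $|U_j(\xi)|=U_j(0)$.

*Step 3: moments.* Take a smooth $g\ge0$, not identically zero, supported in $\{|z|^2\le c\}$. Put $Y_j=U_j(0)g(S_j)$. For $1\le k\le2m$,

$$Y_j^k=e^{(k-1)|\mu_j|^2}\int\gamma_{jk}(\xi)\,U_j(\xi)\,d\xi, \tag{11}$$

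where $\gamma_{jk}$ is the suitably normalized Fourier transform of $z\mapsto e^{-2(k-1)\mu_j\cdot z}g(z)^k$. This function has fixed compact support, and each of its derivatives is bounded by $n^{o(1)}$, since $|\mu_j|\le\sqrt{\log n}$. Hence $\int|\gamma_{jk}|\le n^{o(1)}$, and $\int_{|\xi|>\sqrt R}|\gamma_{jk}|$ is smaller than every negative power of $n$.

For $k=1$ the function $\gamma_{jk}$ depends on neither $j$ nor $n$. By dominated convergence, uniformly in $j$,

$$EY_j\to\kappa=\frac1\pi\int g(z)e^{-|z|^2}dz>0 .$$

By (10), (11) and (ii), for $1\le k_j\le2m$,

$$\Big|E\prod_{i\in I}(Y_i-EY_i)\prod_{j\in J}Y_j^{k_j}\Big|\le n^{o(1)-\eta|I|/8}\,(Nn^{-\eta})^{\sum_J(k_j-1)} .$$

The same bound holds with $(Y_j-EY_j)^{k_j}$ in place of $Y_j^{k_j}$. This follows from the binomial formula, because $EY_j$ is bounded and $Nn^{-\eta}\ge1$.

Now expand $E\{\sum_j(Y_j-EY_j)\}^{2m}$. Consider the terms in which $u$ indices occur once and $v$ indices occur at least twice, so that $v\le m$. There are $O(N^{u+v})$ of them, and together they contribute at most

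$$N^{u+v}\,n^{o(1)-\eta u/8}\,(Nn^{-\eta})^{2m-u-v}\le N^{2m}n^{o(1)-\eta(2m-v)/8}\le N^{2m}n^{o(1)-\eta m/8}.$$

If $|S_j|^2>c$ for all $j$, then $\sum_jY_j=0$, whereas $\sum_jEY_j\sim\kappa N$. By Markov's inequality this event has probability at most $n^{o(1)-\eta m/8}$. Since $m$ is arbitrary, the first assertion follows. The second follows from the Borel–Cantelli lemma. ∎

Under Condition I, hypothesis (i) holds for small $\eta$ whenever the $\lambda_j$ and their mutual distances are at least $n^\delta$, for some fixed $\delta>0$.

### Convergence of the quadratic term

**Lemma A.2.** *Let $H<\infty$. Eventually,*

$$|\Delta_n(T)|\le C\sqrt{\ell_n}\,T^{q-1/2}/n\quad\text{for all }T\in\mathcal D_n, \tag{12}$$

$$\sup_{t\le T}\max\{Q_n(t),|\Delta_n(t)|\}\le(2T)^q/n\quad\text{for all real }T\in[\log n,\sqrt n/2]. \tag{13}$$

*Proof.* Let $m=2^k$, $p=4\log k$ and $1\le T\le\sqrt m$, with $k$ large. In $L^2[0,T]$ put $\xi_j(\lambda)=\lambda^r\{e^{i\lambda X_j}-\varphi(\lambda)\}$ and $Z_n=\|\sum_{j\le n}\xi_j\|$. Then

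$$EZ_n^2=n\{T^q/q-\pi H(T)\},\qquad \Delta_n(T)=\frac{Z_n^2-EZ_n^2}{\pi n^2}-\frac{H(T)}n .$$

In (7) we can take $b=2T^{q/2}$ and, by Plancherel's theorem, $w=2\pi\|f\|_\infty T^{q-1}$. Also $EZ_m\le\sqrt{mT^q}$, so $bEZ_m\le2mT^{q-1}$. Integrating (7) gives

$$\|Z_m-EZ_m\|_{2p}\le C\big(\sqrt{mT^{q-1}p}+T^{q/2}p\big)\le C\sqrt{mT^{q-1}p}.$$

Since $Z_m^2-EZ_m^2=2EZ_m\,(Z_m-EZ_m)+(Z_m-EZ_m)^2-\mathrm{Var}\,Z_m$, we get

$$\|Z_m^2-EZ_m^2\|_p\le Cm\,(T^{q-1/2}\sqrt p+T^{q-1}p).$$

The sequence $Z_n^2-EZ_n^2$ is a martingale. By Doob's inequality, its maximum modulus over $n\le m$ exceeds $e$ times the last bound with probability at most $e^{-p}=k^{-4}$.

At most $k$ powers of 2 lie in $[1,\sqrt m]$, so the Borel–Cantelli lemma applies to all of them together. For $m/2<n\le m$ we have $p\asymp\ell_n$, and $T\ge\ell_n$ on $\mathcal D_n$. This proves (12).

For (13), apply (12) at the power of 2 in $[T,2T)$. Then use the monotonicity of $Q_n$ and the bound $|\Delta_n(t)|\le\max\{Q_n(t),t^q/(\pi qn)\}$. ∎

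### Convergence of the linear term

**Lemma A.3.** *Let $F\in\mathcal W^s$, with $s\ge r$ and $s\ne2r$. There are random variables $\rho_n$ such that $\rho_n=O_P(n^{-1/2})$, $\rho_n=O(\sqrt{\ell_n/n})$ almost surely, and, almost surely for all $T\in\{1,2,4,\dots\}$,*

$$|L_n(T)|\le C\rho_nT^{2r-s}\ \text{ if }s<2r,\qquad |L_n(T)-\bar\psi_n|\le C\rho_nT^{2r-s}\ \text{ if }s>2r .$$

*Proof.* Put $I_1=[0,1]$, and $I_T=(T/2,T]$ for $T=2,4,\dots$. Let $d_n(T)$ be the increment of $L_n$ over $I_T$. It is a mean of $n$ i.i.d. centred variables. By Plancherel's theorem their variance is at most $C\|f\|_\infty\int_{I_T}\lambda^{4r}|\varphi|^2$.

Since $F\in\mathcal W^s$, the sequence $(T^{s-2r}d_n(T))_T$ is therefore a mean of $n$ i.i.d. centred, square integrable elements of $\ell^2$. Let $\rho_n$ be its norm. Then $E\rho_n^2=O(1/n)$, and the Hilbert space law of the iterated logarithm gives the almost sure bound.

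Finally, $|d_n(T)|\le\rho_nT^{2r-s}$, and we sum a geometric series. When $s>2r$ we also use that $L_n(T)\to\bar\psi_n$ in mean square as $T\to\infty$. This holds by Fourier inversion in $L^2$ and the boundedness of $f$. ∎

### Uniform size of the noise

The role of logarithmic moments for the empirical characteristic process goes back to Csörgő (1981). We need a bound on growing intervals, with the exact constant.

**Lemma A.4.** *Assume Condition II and that $\varphi(\lambda)\to0$ as $\lambda\to\infty$. For every $a>0$, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{0\le\lambda\le n^a}\frac{n|\hat\varphi(\lambda)-\varphi(\lambda)|^2}{\log n}\le a .$$

*Proof.* For integers $u\ge0$ let $Z_{n,u}=\sup_{[u,u+1]}n|\hat\varphi-\varphi|$. We first show that

$$\sup_uEZ_{n,u}=o(\sqrt{n\log n}). \tag{14}$$

By symmetrization, it suffices to bound $E\sup_{[u,u+1]}|\sum_j\varepsilon_je^{i\lambda X_j}|$, where the $\varepsilon_j$ are independent random signs. Put $V=\log(e+|X|)$ and $p_k=P(2^{k-1}\le V<2^k)$ for $k\ge1$, so that $\sum2^kp_k<\infty$. Group the observations accordingly, and let $n_k$ be the size of group $k$.

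Given the sample, the sum over group $k$ has sub-Gaussian increments for the metric $\sqrt{n_k}\min(2,e^{2^k}|\lambda-\lambda'|)$. By Dudley's bound its expected supremum is at most $C\sqrt{2^kn_k}$. The groups with $k\le\log_2n$ therefore contribute at most

$$C\sqrt n\sum_{k\le\log_2n}\sqrt{2^kp_k}=o(\sqrt{n\log n}),$$

by the Cauchy–Schwarz inequality applied to the tail of the series. The other observations contribute at most $nP(V\ge n/2)\le2EV$. This proves (14).

Fix $\epsilon>0$. In (7), applied to $Z_{n,u}$, we can take $b=2$ and

$$w=w_u=\tfrac12\big(1+\sup_{\lambda\ge2u}|\varphi(\lambda)|\big),$$

since this bounds $E\cos^2(\lambda X+\theta)$ for all $\theta$ and all $\lambda\ge u$. Choose $u_0$ so that $2w_u\le1+\epsilon$ for $u\ge u_0$.

Let $m=\lceil(1+\epsilon)^k\rceil$ and $t=\sqrt{am\log m}$. By (14), Ottaviani's inequality and (7), for large $k$ and all $u$,

$$P\Big(\max_{n\le m}Z_{n,u}>(1+3\epsilon)t\Big)\le2P\big(Z_{m,u}>(1+2\epsilon)t\big)\le4m^{-a(1+\epsilon)^2/(2w_u)} .$$

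The sum over $u\le m^a$ is $O(m^{-a\epsilon}+u_0m^{-a/2})$, which is summable in $k$. By the Borel–Cantelli lemma the upper limit in the statement is at most $a(1+3\epsilon)^2(1+\epsilon)$. Let $\epsilon\downarrow0$. ∎

### Proof of Proposition 3.1

*The upper limit.* We may assume $H<\infty$. Fix $\epsilon>0$ and put $T_n=\epsilon n^{1/q}$. The set of $\lambda\in[T_n/2,T_n]$ with $n|\varphi(\lambda)|^2>1$ has measure at most

$$\pi n(T_n/2)^{-2r}B(T_n/2)=o(T_n).$$

Hence $E_n=\{\lambda\in[T_n/2,T_n]:n|\varphi(\lambda)|^2\le1\}$ has measure at least $T_n/4$ for large $n$.

Let $\eta=1/(8q)$ and $N=\lceil n^{2\eta}\rceil$. Since $\varphi\in L^2$, the symmetric set $G_n=\{t:|\varphi(t)|>n^{-\eta}\}$ has measure $O(n^{2\eta})$. Choose $\lambda_1,\dots,\lambda_N\in E_n$ successively, so that $2\lambda_j\notin G_n$ and $\lambda_j\pm\lambda_i\notin G_n$ for $i<j$. This is possible because at each step the forbidden set has measure $O(n^{4\eta})=o(T_n)$.

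Lemma A.1 now gives $\Lambda\le T_n$ eventually. By Minkowski's inequality and (13), eventually

$$\hat H\le\big\{\sqrt H+\sqrt{Q_n(T_n)}\big\}^2\le\big\{\sqrt H+(2\epsilon)^{q/2}\big\}^2 .$$

Letting $\epsilon\downarrow0$ gives $\limsup\hat H\le H$.

*The lower limit.* Almost surely $\hat\varphi\to\varphi$ uniformly on compact sets, by the Glivenko–Cantelli theorem and Lévy's continuity theorem. If $T<\lambda_0$, then $\Lambda>T$ eventually. The integrand defining $\hat H$ is positive on $[0,\Lambda)$, so eventually $\hat H\ge\hat H(T)$, and $\hat H(T)\to H(T)$. Thus $\liminf\hat H\ge H(\lambda_0)$. If $\lambda_0=\infty$, equality follows from the upper limit.

If $\lambda_0<\infty$, then $E\{n|\hat\varphi(\lambda_0)|^2\}=1$, and Markov's inequality gives

$$P(\Lambda\le\lambda_0)\ge1-1/c\quad\text{for every }n. \tag{15}$$

So the event that $\Lambda\le\lambda_0$ for infinitely many $n$ has positive probability. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. Whenever $\Lambda\le\lambda_0$,

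$$\hat H\le\frac1\pi\int_0^{\lambda_0}\lambda^{2r}|\hat\varphi|^2d\lambda, \tag{16}$$

and the right side tends to $H(\lambda_0)$ almost surely. Hence $\liminf\hat H=H(\lambda_0)$.

*The equivalence.* By continuity of $\varphi$, (c) is the same as $H(\lambda_0)=H$. So (c) implies (a), which implies (b). If (c) fails, then $\lambda_0<\infty$ and $H(\lambda_0)<H$, and (15) and (16) contradict (b). ∎

### Proof of Proposition 3.3

*Location of the cut-off.* Eventually, for a small fixed $\epsilon>0$,

$$\epsilon(n/\log n)^{1/K_2}\le\Lambda\le2n^{1/K_1}. \tag{17}$$

Indeed, if $\epsilon$ is small and $n$ is large, Condition I gives $n|\varphi|^2\ge4\log n$ up to the left bound. Lemma A.4 with $a=1$ then excludes a passage there. For the right bound, let $\delta=1/(2K_1)$ and apply Lemma A.1 to $\lambda_j=n^{1/K_1}+jn^\delta$, $1\le j\le n^\delta$. At these points $n|\varphi|^2\le M_1$.

*The expansion.* The following estimates hold almost surely. By Condition I, (17) and (13),

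$$B(\Lambda/2)=O(b_n),\qquad Q_n(\Lambda)+|\Delta_n(\Lambda)|=O(n^{q/K_1-1})=o(b_n),$$

where we used $1-q/K_1\ge\alpha$. Let $T^*$ be the power of 2 in $(\Lambda/2,\Lambda]$. By the Cauchy–Schwarz inequality,

$$|L_n(\Lambda)-L_n(T^*)|\le2\sqrt{B(\Lambda/2)\,Q_n(\Lambda)}=o(b_n).$$

Condition I gives $F\in\mathcal W^s$ for every $s<(K_1-1)/2$. There are two cases.

- If $K_1>4r+1$, we can take $s>2r$. Lemma A.3 and (17) give $L_n(T^*)=\bar\psi_n+o(n^{-1/2})$.
- If $K_1\le4r+1$, take $\max(r,K_1/2-1)<s<(K_1-1)/2$. Then $s<2r$, and Lemma A.3 and (17) give
$$L_n(T^*)=O\big(\sqrt{\ell_n}\,n^{(2r-s)/K_1-1/2}\big)=o(n^{q/K_1-1})=o(b_n).$$

If $\alpha>1/2$, then $K_1>2q>4r+1$ and $b_n=o(n^{-1/2})$. So (6) gives the expansion in (a). Statements (3) and (4) follow from the classical limit theorems for $\bar\psi_n$.

If $\alpha\le1/2$, then $\sqrt{\ell_n/n}=o(b_n)$, so $L_n(T^*)=o(b_n)$ in both cases. Hence

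$$\hat H-H=-B(\Lambda)+o(b_n), \tag{18}$$

which is $O(b_n)$.

*Sharpness.* Take

$$\varphi(\lambda)=\tfrac12(1+\lambda^2)^{-K_1/4}\cos^2\lambda+\tfrac12(1+\lambda^2)^{-K_2/4}.$$

The function $(1+\lambda^2)^{-\beta}$ is the characteristic function of a difference of two independent gamma variables of shape $\beta$. So $\varphi$ is the characteristic function of a law with all moments finite. It satisfies Condition I, and $B(T)\ge T^{q-K_1}/C$ for large $T$.

Let $\delta=1/(3K_2)$ and $t_n=M(n/\log n)^{1/K_2}$. Choose $\lfloor n^\delta\rfloor$ zeros of the cosine in $[t_n,2t_n]$, at mutual distances at least $n^\delta$. If the constant $M$ is large, then $n|\varphi|^2\le(\delta/2)\log n$ at these points. Lemma A.1 gives $\Lambda\le2t_n$ eventually. Hence $B(\Lambda)\ge b_n/C$, and (18) completes the proof. ∎

### Proof of Proposition 3.4

Put $\tau_n=(AKn/\log n)^{1/K}$. For fixed $x>0$,

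$$n|\varphi(x\tau_n)|^2\sim\min_{[0,x\tau_n]}n|\varphi|^2\sim x^{-K}K^{-1}\log n .$$

Let $x<1$. By Lemma A.4 with $a=1/K$, almost surely

$$\min_{[0,x\tau_n]}\sqrt n\,|\hat\varphi|\ge\{x^{-K/2}-1-o(1)\}\sqrt{K^{-1}\log n}\to\infty .$$

Hence $\Lambda>x\tau_n$ eventually.

Let $x>1$, and choose $0<\delta<(1-x^{-K})/(3K)$. Put $\lambda_j=x\tau_n+jn^\delta$ for $1\le j\le N=\lfloor n^{1/K-2\delta}\rfloor$. Then $\lambda_N\sim x\tau_n$, and for large $n$

$$\exp(n|\varphi(\lambda_j)|^2)\le n^{x^{-K}/K+o(1)}\le Nn^{-\delta}.$$

By Lemma A.1, $\Lambda\le\lambda_N$ eventually. Letting $x\to1$ from both sides gives $\Lambda\sim\tau_n$.

Condition I holds with $K_1=K_2=K$, so $\alpha=1-q/K$. If $K>2q$, Proposition 3.3(a) applies. If $K\le2q$, then (5) follows from (18) and $B(T)\sim AT^{q-K}/\{\pi(K-q)\}$. ∎

### Proof of Proposition 3.5

Suppose first that $H=\infty$. The smallest $T\in\mathcal D_n$ lies in $[\ell_n,2\ell_n]$. Using it in (2), we get for every fixed $T_0$

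$$\tilde H\ge\frac1\pi\int_0^{T_0}\lambda^{2r}|\hat\varphi|^2d\lambda-o(1)\to H(T_0)\quad\text{almost surely}.$$

Hence $\tilde H\to\infty$. For $H<\infty$, part (a) is part (b) with $s=r$.

Now let $F\in\mathcal W^s$ with $s\ge r$, and put

$$t_n=(n/\ell_n)^{2/(4s+1)},\qquad v_n=t_n^{2r-2s}=(\ell_n/n)^{4(s-r)/(4s+1)} .$$

Then $\mathrm{pen}(T)=v_n(T/t_n)^{q-1/2}$ and $\sqrt{\ell_n/n}=t_n^{-s-1/4}$. We claim that eventually

$$|L_n(T)-\Psi_n|\le\tfrac14\mathrm{pen}(T)+\delta_n\quad\text{for all }T\in\mathcal D_n, \tag{19}$$

with $\Psi_n$ and $\delta_n$ as follows.

- If $s<2r+1/4$, choose $s'\in[r,s]$ with $s-1/4<s'<2r$. Lemma A.3, applied with $s'$, gives almost surely and uniformly on $\mathcal D_n$
$$|L_n(T)|\le O(t_n^{s-s'-1/4})\,v_n(T/t_n)^{2r-s'}\le o(1)\{v_n+\mathrm{pen}(T)\}.$$
So (19) holds with $\Psi_n=0$ and $\delta_n=o(v_n)$.
- If $s\ge2r+1/4$, Lemma A.3 and the bound $T\ge\ell_n$ give (19) with $\Psi_n=\bar\psi_n$ and $\delta_n=C\rho_n\ell_n^{-1/4}$.

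By (12), eventually $|\Delta_n(T)|\le\frac14\mathrm{pen}(T)$ on $\mathcal D_n$. Together with (6) and (19), this gives for all $T\in\mathcal D_n$

$$-B(T)-\tfrac32\mathrm{pen}(T)-\delta_n\le\hat H(T)-\mathrm{pen}(T)-H-\Psi_n\le\delta_n .$$

Fix $\epsilon>0$ and use the left inequality at the power of 2 in $[\epsilon t_n,2\epsilon t_n)$, which lies in $\mathcal D_n$ for large $n$. There $B(T)=o(T^{2r-2s})=o(v_n)$, because $F\in\mathcal W^s$, and $\mathrm{pen}(T)\le(2\epsilon)^{q-1/2}v_n$. Letting $\epsilon\downarrow0$,

$$|\tilde H-H-\Psi_n|\le\delta_n+o(v_n)\quad\text{almost surely}.$$

This proves (b). For $s=2r+1/4$ we have $v_n=\sqrt{\ell_n/n}$, so the right side is $o(\sqrt{\ell_n/n})$ almost surely, and (3) follows. For $s>2r+1/4$ the right side is also $o_P(n^{-1/2})$, which gives (4). ∎
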